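\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{mydef}{Definition}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\Qc}{\mathcal{Q}}
\newcommand{\Gc}{\mathcal{G}}
\newcommand{\Oc}{\mathcal{O}}
\newcommand{\Cc}{\mathcal{C}}
\newcommand{\ind}{\mathbf{1}}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\Reg}{Reg}
\DeclareMathOperator{\LCB}{LCB}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator{\Val}{Val}
\DeclareMathOperator{\sgn}{sgn}

\title{Sequential Estimation under Multiple Resources with Limited Messages:\\ a Phase Transition in the Regret}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
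In Sequential Estimation under Multiple Resources (SEMR), a learner spends $n$ queries on $k$ sources of unknown quality in order to estimate their common location. The regret is the excess of the mean squared error over the Cram\'er--Rao bound of the best source, and it is known to be of order $n^{-3/2}$ when the sources reveal their samples. We study the federated problem, in which each sample is quantized or privatized before it is sent. For smooth symmetric noise and a general class of constraints, we determine the minimax regret for large $n$ up to absolute constants, with no restriction to unbiased estimators. It is governed by one curve, the trade-off between the information that a message carries on the location and on the scale. For Gaussian sources this curve produces phase transitions. With one bit per sample the regret is of order $d^{5/3}k^{1/3}n^{-4/3}$ in dimension $d$, while for scalar sources three symbols already restore $\sqrt k\,n^{-3/2}$. For scalar sources under $\eps$-local privacy, the exponent jumps from $4/3$ to $3/2$ at an explicit level $\eps_*\approx2.007$. In high dimension the slow rate persists up to $\eps$ of order $d$.
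\end{abstract}

\section{Introduction}
A fusion center that polls a network of sensors has two tasks. It must estimate the quantity that the sensors measure, and it must find out which sensors are worth polling. Masoumian, Kiyani and Yassaee \cite{MKY} modeled this as a bandit problem, which they called SEMR, with the aim of connecting bandit theory to distributed estimation. They also pointed out a gap between the two subjects. Their sources hand over whole samples, whereas distributed estimation is mostly concerned with short or private messages.

This paper closes that gap, and the answer is not always the bandit rate. Suppose that a source observes $X\sim\mathcal N(\theta,\sigma^2)$ and may send one bit. The most informative bit about $\theta$ is the sign of $X-\theta$. This bit is a fair coin for every $\sigma$, so a learner who uses a source as well as possible cannot tell whether the source is good. To compare sources, the learner has to ask worse questions on purpose. We compute what this costs.

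\subsection{Related Works}
\subsubsection{Bandit}
For Gaussian sources, \cite{MKY} proves a regret bound $O(\sqrt{k\log n}\,n^{-3/2})$ and gives a lower bound of order $\sqrt k\,n^{-3/2}$ for scalar unbiased estimators. Earlier, Neufeld et al.\ \cite{NGSS} had shown that $n^2$ times the regret of the sample mean is exactly a bandit regret. They also noted that MOSS \cite{AB} removes the logarithm for bounded samples. Mukherjee et al.\ \cite{MTCD} study active sampling of sources with shared and private parameters. In all these works the learner sees the samples.

After multiplication by $n^2$, our two rates become $n^{1/2}$ and $n^{2/3}$. These are familiar from partial monitoring \cite{BFPRS} and from bandits with paid observations \cite{SBCA}. There the loss is a sum over rounds and the price of information is part of the model. Here the loss is the error of one final estimator, and the main question is whether information has a price at all.

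\subsubsection{Distributed Estimation}
For a single source, Kipnis and Duchi \cite{KD} showed that adaptive one-bit estimation of a Gaussian mean has asymptotic variance $\pi\sigma^2/2$. Kumar and Vatedka \cite{KV} treated unknown variance. Lower bounds from the Fisher information of a message and the van Trees inequality were developed in \cite{BHO,BCO}, and we use that method.

Steinberger \cite{St} showed that efficient locally private estimation amounts to maximizing Fisher information over channels. Kalinin and Steinberger \cite{KS} proved that the randomized sign is the maximizer for a Gaussian mean when $\eps\le1.04$. Our treatment of privacy draws on the staircase form of private channels \cite{KOV}, on the optimality of randomized response on bins, due to Ghazi et al.\ \cite{GKK}, and on the cap mechanism PrivUnit \cite{BDFKR,AFT}. These works concern the leading term of the risk and involve no choice of source. We know of no earlier regret bound for SEMR under either constraint.

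\subsection{Main Result}
Let $I^*$ be the largest information on the location that a permitted message can carry. Let $\psi(\delta)$ be the largest information on the log-scale among messages that keep a fraction $1-\delta$ of $I^*$. Let $\Gamma$ be the upper bound on the squared scales of the sources. Theorems \ref{thm:upper} and \ref{thm:lower} show that, for all large $n$, the minimax regret satisfies
\begin{equation}\label{eq:main}
\Reg^*(n)\asymp\frac{\Gamma d^2}{nI^*}\,\delta_n,\qquad\text{where}\qquad \delta_n^2\,\psi(\delta_n)=\frac kn .
\end{equation}
The constants are absolute. They depend neither on $k$ and $d$, nor on the noise, nor on the constraint. Theorems \ref{thm:bits} and \ref{thm:priv} evaluate $\psi$ for Gaussian noise and give the following rates.

\begin{center}
\renewcommand{\arraystretch}{1.25}
\begin{tabular}{lll}
\hline
Message & Dimension & Order of $\Reg^*(n)/\Gamma$\\ \hline
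one bit & any $d$ & $d^{5/3}k^{1/3}n^{-4/3}$\\
$M\ge3$ symbols & $d=1$ & $k^{1/2}n^{-3/2}$\\
$\eps$-private, $\eps<\eps_*$ & $d=1$ & $(\eps_*-\eps)^{1/3}\eps^{-8/3}k^{1/3}n^{-4/3}$\\
$\eps$-private, $\eps\ge\eps_*$ & $d=1$ & $k^{1/2}n^{-3/2}$\\
$\eps$-private, $\eps\le c_0d$ & $d\ge3$ & $d^{5/3}k^{1/3}\big(n\min\{\eps,\eps^2\}\big)^{-4/3}$\\ \hline
\end{tabular}
\end{center}

In the second and fourth rows the constants may depend on $M$ or $\eps$. With no constraint, $\psi$ is constant. Then \eqref{eq:main} gives the rate $\sqrt k\,n^{-3/2}$ for non-Gaussian noise as well, and $\Gamma\sqrt{dk}\,n^{-3/2}$ for Gaussian noise. For sources that differ by a scale factor, this special case answers the questions on the logarithm, the dimension and other distribution families raised in \cite[Section 6]{MKY}.

\subsection{Organization of The Paper}
Section \ref{sec:def} defines the problem. Section \ref{sec:alg} gives the algorithm, and Section \ref{sec:dec} completes its analysis by a decomposition of the regret. Section \ref{sec:low} proves the lower bound. Section \ref{sec:phase} treats bits and privacy, and Section \ref{sec:disc} lists open questions. The longer computations are in the Appendix.

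\section{Backgrounds and Problem Definition}\label{sec:def}
We write $|\cdot|$ for the Euclidean norm and $\|\cdot\|_p$ for the $L^p$ norm. The symbols $\lesssim,\gtrsim,\asymp$ hide absolute constants only. The symbols $O(\cdot)$, $o(\cdot)$ and the words ``for large $n$'' may depend on the model $(f,d,k,\Qc,\Gamma_0,\Gamma)$ defined below and on $p$. They are uniform in the unknown parameters.

\subsection{Sources and Channels}
Source $i\in[k]$, where $k\ge2$, produces independent samples $X=\theta+\sigma_iZ$. The parameters $\theta\in[-1,1]^d$ and $\sigma_i^2\in[\Gamma_0,\Gamma]$ are unknown, and $0<\Gamma_0<\Gamma$. Put $\lambda_i=\log\sigma_i$, $\sigma_*=\min_i\sigma_i$ and $\lambda_*=\log\sigma_*$. The noise $Z$ has a known density $f$. The likelihood ratio of $u+e^vZ$ with respect to $Z$, and the two scores, are
\[
L_{u,v}(z)=\frac{e^{-dv}f(e^{-v}(z-u))}{f(z)},\qquad \ell=\nabla_uL_{u,v}\big|_{0,0},\qquad \rho=\partial_vL_{u,v}\big|_{0,0}.
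\]
A \emph{channel} is a Markov kernel from $\R^d$ to a standard Borel space, and $\Qc$ is the class of permitted channels. Let $\Oc$ be the group of signed permutation matrices. We assume the following.
\begin{itemize}
\item[(A1)] The density $f$ is positive, $C^3$ and $\Oc$-invariant. For $(u,v)$ near zero, $L_{u,v}$ and its derivatives in $(u,v)$ up to order three are dominated by one function in $L^2(f)$. The scores have moments of all orders.
\item[(A2)] The class $\Qc$ is closed under the changes of input $x\mapsto x_0+sOx$, with $x_0\in\R^d$, $s>0$, $O\in\Oc$. For some $\tau_0>0$ it contains all the \emph{noisy bits} $\Prob(Y=1\mid x)=(1+\tau_0q(x))/2$, where $q:\R^d\to\{-1,1\}$ is measurable.
\end{itemize}
Assumption (A1) holds for independent Gaussian, logistic or Student coordinates. For standard Gaussian noise, $\ell=z$ and $\rho=|z|^2-d$. Assumption (A2) holds for the class of all channels and for channels with at most $M\ge2$ output symbols. It also holds for \emph{$\eps$-private} channels, those with $Q(\cdot\mid x)\le e^\eps Q(\cdot\mid x')$ for all $x,x'$.

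\subsection{Fisher Information}
For $Y\sim Q(\cdot\mid Z)$ define
\[
a(Y)=\E[\ell(Z)\mid Y],\quad b(Y)=\E[\rho(Z)\mid Y],\qquad I(Q)=\E|a(Y)|^2,\quad J(Q)=\E\,b(Y)^2 .
\]
Thus $I(Q)$ is the trace of the Fisher information on the location, and $J(Q)$ is the Fisher information on the log-scale. The learner can always draw a channel at random and remember the draw. We therefore add to $\Qc$ all finite mixtures whose output includes the label of the component. Both $I$ and $J$ are affine under such mixtures.

\begin{mydef}
Let $I^*=\sup_{Q\in\Qc}I(Q)$. The \emph{trade-off curve} of $\Qc$ is
\[
\psi(\delta)=\sup\{J(Q):Q\in\Qc,\ I(Q)\ge(1-\delta)I^*\},\qquad 0<\delta\le1 .
\]
\end{mydef}

The noisy bits show that $I^*>0$ and $\psi(1)>0$. The curve is concave and nondecreasing, so $\delta\psi(1)\le\psi(\delta)\le\E\rho^2$. For large $n$ the equation $\delta^2\psi(\delta)=k/n$ therefore has a unique solution $\delta_n$, and
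\begin{equation}\label{eq:range}
\delta_n=O(n^{-1/3}),\qquad 1/\delta_n=O(n^{1/2}),\qquad 1/\psi(\delta_n)=O(n^{1/3}).
\end{equation}

\subsection{Problem Definition}
In round $t\in[n]$ the learner selects a source $A_t$ and a channel $Q_t\in\Qc$, as measurable functions of the past and of its own randomness. The source draws a fresh sample $X_t$, and the learner sees only $Y_t\sim Q_t(\cdot\mid X_t)$. At the end the learner outputs any estimator $\hat\theta$. A message has a Fisher information matrix of trace at most $I^*/\sigma_*^2$, so the Cram\'er--Rao benchmark is $d^2\sigma_*^2/(nI^*)$. We put
\[
\Reg(n)=\E|\hat\theta-\theta|^2-\frac{d^2\sigma_*^2}{nI^*},\qquad \Reg^*(n)=\inf_{\text{learners}}\ \sup_{\theta,\sigma_1,\dots,\sigma_k}\Reg(n).
\]
When all channels are permitted, $\Reg(n)$ is the regret of \cite{MKY}.

\section{Algorithm}\label{sec:alg}
Fix one channel $Q\in\Qc$ with $I:=I(Q)\ge(1-\delta_n)I^*$ and $J:=J(Q)\ge\psi(\delta_n)/2$. Then
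\begin{equation}\label{eq:J}
\frac{k}{nJ}\le2\delta_n^2,\qquad J=O(1),\qquad 1/J=O(n^{1/3}).
\end{equation}
To make a \emph{query at} $(\tilde\theta,\tilde\lambda)$, draw $O$ uniformly from $\Oc$, request $Y\sim Q\big(\cdot\mid e^{-\tilde\lambda}O^T(X-\tilde\theta)\big)$, and compute the one-step estimates
\[
U=\tilde\theta+e^{\tilde\lambda}\,\frac dI\,O\,a(Y),\qquad V=\tilde\lambda+\frac{b(Y)}J .
\]

\subsection{Delayed Lower Confidence Bound}
Each source is queried in blocks $r=1,2,\dots$. For $r\ge-1$ set
\[
m_r=2^r\lceil n^{0.41}\rceil,\qquad x_r=km_r/n,\qquad B_r=\delta_n\big(1+x_r^{-3/4}\big).
\]
Call $r$ \emph{early} if $m_rJ<n^{0.42}$ and \emph{late} otherwise. For large $n$, the values $-1$ and $0$ are early. Only the $O(\log n)$ values with $m_r\le2n$ are ever needed.

\begin{enumerate}
\item \textbf{Pilot.} Use $O(n^{0.44})$ noisy bits from each source $i$ to form estimates $(\hat\theta_{i,0},\hat\lambda_{i,0})$ whose errors are $O(n^{-0.22})$ in every $L^p$ (Appendix \ref{app:alg}). Give $(\hat\theta_{i,-1},\hat\lambda_{i,-1})$ the same values.
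\item \textbf{Selection.} A source $i$ whose next block is $r$ has the index $\LCB_{i,r}=\hat\lambda_{i,r-2}-B_r$. Choose the source with the smallest index, breaking ties in a fixed order.
\item \textbf{Block.} Make $m_r$ queries to that source at $(\hat\theta_{i,r-2},\hat\lambda_{i,r-1})$. Let $\hat\theta_{i,r}$ be the average of their $U$'s. Let $\hat\lambda_{i,r}$ be the average of their $V$'s if $r$ is late, and $\hat\lambda_{i,0}$ if $r$ is early. Return to step 2.
\item \textbf{Output.} Stop after round $n$, possibly inside a block. Output the projection onto $[-1,1]^d$ of the average $\bar U$ of all the $U$'s.
\end{enumerate}

The bonus $B_r$ is a polynomial version of the one in MOSS \cite{AB}, and $\bar U$ is an online one-step estimator \cite{vdLL}. The delays have a specific purpose. The error of $\hat\lambda$ can be as large as $\delta_n$, and it affects the variance of $U$ at first order. Since block $r$ is chosen without looking at the estimate $\hat\lambda_{i,r-1}$ that it will use, this effect averages out.

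\subsection{Regret Analysis}
\begin{theorem}\label{thm:upper}
Under (A1) and (A2), for large $n$ the algorithm satisfies $\Reg(n)\lesssim\Gamma d^2\delta_n/(nI^*)$ for all values of the parameters.
\end{theorem}

The next two lemmas are proved in Appendix \ref{app:alg}.

\begin{lemma}[One query]\label{lem:query}
Query source $i$ at $(\theta-u,\lambda_i-v)$, where $|u|,|v|\le n^{-1/5}$. There are a matrix $K=O(1)$ and a scalar $\kappa=O(1)$, not depending on $(u,v)$, such that
\begin{align}
\E U-\theta&=vKu+O\big(|u|(|u|^2+v^2)\big),\label{eq:bias}\\
\E|U-\E U|^2&=\frac{d^2\sigma_i^2}I\big(1+\kappa v+O(|u|^2+v^2)\big),\label{eq:var}\\
\E V-\lambda_i&=O\big(n^{-1/30}(|u|+|v|)\big),\qquad \Var V\le(1+o(1))/J,\label{eq:V}\\
\Cov(U,V)&=O(|u|/J).\label{eq:cov}
\end{align}
Moreover $\|U-\E U\|_p=O(1)$ and $\|V-\E V\|_p=O(1/J)$ for every $p$.
\end{lemma}

For the analysis, generate the pilot and all blocks of each source in advance. These $k$ sequences are independent. We study a \emph{guarded} run, in which block $r$ of source $i$ is queried at $(\theta-u_{i,r},\lambda_i-v_{i,r})$. Here $u_{i,r}=\theta-\hat\theta_{i,r-2}$ and $v_{i,r}=\lambda_i-\hat\lambda_{i,r-1}$, except that each of the two is replaced by zero if its norm exceeds $n^{-1/5}$.

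\begin{lemma}[Block estimates]\label{lem:block}
In the guarded run, for every $p$ and uniformly in $i$ and $r$,
\[
\|\hat\theta_{i,r}-\theta\|_p=O(m_r^{-1/2}),\qquad \|\hat\lambda_{i,r}-\lambda_i\|_p=O\big(\min\{(m_rJ)^{-1/2},n^{-0.21}\}\big).
\]
For large $n$ we also have $\|\hat\lambda_{i,r}-\lambda_i\|_4\le2(m_rJ)^{-1/2}$.
\end{lemma}

All these errors are $O(n^{-0.205})$ in every $L^p$. By Markov's inequality, the probability that the guard ever acts is smaller than any power of $1/n$. The two runs agree when it does not act, and the loss is bounded. So it suffices to prove Theorem \ref{thm:upper} for the guarded run.

Let $N_{i,r}\in[0,m_r]$ be the number of queries actually made in block $r$ of source $i$.

\begin{lemma}[Selection]\label{lem:select}
For large $n$, $\ \E\sum_{i,r}N_{i,r}(\sigma_i^2-\sigma_*^2)\lesssim\Gamma n\delta_n$.
\end{lemma}
\begin{proof}
By Lemma \ref{lem:block} and \eqref{eq:J}, $\|\hat\lambda_{i,r-2}-\lambda_i\|_4\le6\delta_nx_r^{-1/2}$. Put $W_{i,r}=(|\hat\lambda_{i,r-2}-\lambda_i|-B_r)_+$. Since $(y-B)_+\le y^4/B^3$ for $y\ge0$,
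\[
\E W_{i,r}\lesssim\delta_n\min\{x_r^{1/4},x_r^{-2}\}.
\]
Let $i_*$ be a best source. If block $(i,r)$ is chosen, its index is at most the current index of $i_*$. Hence
\[
\lambda_i-\lambda_*\le2B_r+W_{i,r}+\sum_{r'}W_{i_*,r'} .
\]
Multiply by $N_{i,r}$ and sum, using $\sum N_{i,r}\le n$ and $N_{i,r}\le nx_r/k$. This gives
\[
\E\sum_{i,r}N_{i,r}(\lambda_i-\lambda_*)\lesssim n\delta_n\Big(1+\sum_{x_r\le1}x_r^{1/4}+\sum_r(1+x_r)\min\{x_r^{1/4},x_r^{-2}\}\Big)\lesssim n\delta_n,
\]
because the $x_r$ double at each step. Finally $\sigma_i^2-\sigma_*^2\le2\Gamma(\lambda_i-\lambda_*)$.
\end{proof}

\section{Regret Decomposition}\label{sec:dec}
The regret of the algorithm has two main parts. One is the loss from using worse sources, and the other is the loss from using a worse channel. The following lemma shows that everything else is negligible. Let $n'=\sum N_{i,r}=n-O(n^{0.44})$ be the number of rounds after the pilot.

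\begin{lemma}\label{lem:dec}
$\displaystyle n'^2\,\E|\bar U-\theta|^2=\frac{d^2}I\,\E\sum_{i,r}N_{i,r}\sigma_i^2+o(n\delta_n).$
\end{lemma}
\begin{proof}
Write $n'(\bar U-\theta)=S+\sum_{i,r}N_{i,r}\beta_{i,r}$. Here $\beta_{i,r}$ is the conditional bias \eqref{eq:bias} of a query in block $(i,r)$, and $S$ is the martingale sum of the centered $U$'s. We have $\|S\|_2=O(\sqrt n)$.

By \eqref{eq:J}, $\sqrt{n/J}=O(n\delta_n)$. There are $O(\log n)$ blocks, so an error of $O(n^{-0.01}\sqrt{n/J})$ per block is negligible. In particular, $O(1/J)$ per block is negligible.

Fix a block and write $N,m,u,v,\beta$ for its quantities. Let $\Gc$ be generated by the pilots, all blocks of the other sources, and blocks $1,\dots,r-2$ of source $i$. Every index consulted up to the start of block $(i,r)$ is $\Gc$-measurable. So $N$ is $\Gc$-measurable, and so is $u$. In every $L^p$,
\begin{equation}\label{eq:uv}
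u=O(m^{-1/2}),\qquad v=O\big((mJ)^{-1/2}\big),\qquad \E[v\mid\Gc]=O\big(n^{-0.01}(mJ)^{-1/2}\big).
\end{equation}
The first two bounds are Lemma \ref{lem:block}. If $r-1$ is early, the third holds because $v=O(n^{-0.22})$ and $mJ<2n^{0.42}$. If $r-1$ is late, it follows from \eqref{eq:V} applied to block $r-1$, since the guard changes $v$ by less than any power of $1/n$ in $L^p$.

\emph{The martingale.} The quantity $\E|S|^2$ is the sum over blocks of the expectation of $N$ times \eqref{eq:var}. By \eqref{eq:uv}, $\E N(|u|^2+v^2)=O(1/J)$ and
\[
\E[Nv]=\E\big[N\,\E[v\mid\Gc]\big]=O\big(n^{-0.01}\sqrt{m/J}\big).
\]
Both are negligible, and what remains is the main term of the lemma.

\emph{The squared bias.} By \eqref{eq:bias} and \eqref{eq:uv}, $\|N\beta\|_2=O(J^{-1/2})$. So $\E|\sum N_{i,r}\beta_{i,r}|^2=O(J^{-1}\log^2n)=o(n\delta_n)$.

\emph{The cross term.} The remainder in \eqref{eq:bias} contributes $O(\sqrt n\cdot n^{-1/5}J^{-1/2})$ by Cauchy--Schwarz. It remains to bound $\E[Nv\langle S,Ku\rangle]$. On $\{N>0\}$ the quantities $N,u,v$ are determined when the block starts. By optional stopping, $S$ may be replaced by its value at that time. On $\{N>0\}$ this value is $S'+S''$, where $S''$ is the centered sum over block $(i,r-1)$ (zero if $r=1$), and $S'$ is $\Gc$-measurable with $\|S'\ind_{N>0}\|_2=O(\sqrt n)$.

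Conditioning on $\Gc$ and using \eqref{eq:uv}, the contribution of $S'$ is
\[
O\big(m\cdot\sqrt n\cdot m^{-1/2}\cdot n^{-0.01}(mJ)^{-1/2}\big)=O\big(n^{-0.01}\sqrt{n/J}\big).
\]
If $r-1$ is early, then $v$ is $\Gc$-measurable and $S''$ contributes zero. If $r-1$ is late, then up to the effect of the guard $\E[vS''\mid\Gc]$ is minus the covariance of $U$ and $V$ in one query of block $r-1$. By \eqref{eq:cov}, $S''$ contributes $O(m\cdot m^{-1/2}\cdot m^{-1/2}/J)=O(1/J)$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:upper}]
Projection does not increase the error, and $n'/n=1-o(\delta_n)$ by \eqref{eq:range}. So Lemma \ref{lem:dec} gives
\[
\Reg(n)\le\frac{d^2\sigma_*^2}n\Big(\frac1I-\frac1{I^*}\Big)+\frac{d^2}{n^2I}\,\E\sum_{i,r}N_{i,r}(\sigma_i^2-\sigma_*^2)+o(\delta_n/n).
\]
The first term is $\lesssim\Gamma d^2\delta_n/(nI^*)$ by the choice of $Q$. The second obeys the same bound by Lemma \ref{lem:select}.
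\end{proof}

\section{Lower Bound}\label{sec:low}
\begin{theorem}\label{thm:lower}
Under (A1) and (A2), $\ \Reg^*(n)\ge\big(\tfrac1{400}-o(1)\big)\,\Gamma d^2\delta_n/(nI^*)$.
\end{theorem}

Fix a learner. Throughout this section $\theta$ is drawn from the density $\prod_j\cos^2(\pi\theta_j/2)$ on $[-1,1]^d$, and an \emph{environment} is a vector of scales. The standardized channel $z\mapsto Q_t(\cdot\mid\theta+\sigma_{A_t}z)$ belongs to $\Qc$ by (A2). Let $I_t$ and $J_t$ be its values of $I$ and $J$. The fraction of information that the learner wastes is
\[
D=1-\frac1n\,\E\sum_{t=1}^n\frac{I_t}{I^*}\cdot\frac{\sigma_*^2}{\sigma_{A_t}^2}.
\]
Both factors in the sum lie in $[0,1]$.

\subsection{Lower Bound for the Estimation Error}
The score of the transcript for $\theta$ is the sum of the conditional scores of the messages, and these are martingale differences. So its Fisher information has trace $\E\sum_tI_t/\sigma_{A_t}^2=nI^*(1-D)/\sigma_*^2$, averaged over the prior. The van Trees inequality \cite{GL} bounds $\E(\hat\theta_j-\theta_j)^2$ from below by the inverse of the average information on $\theta_j$ plus the prior information, which is $\pi^2$. Summing over $j$ and using the convexity of $1/x$,
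\begin{equation}\label{eq:vt}
\E|\hat\theta-\theta|^2\ge\frac{d^2}{nI^*(1-D)/\sigma_*^2+d\pi^2}\ge\frac{d^2\sigma_*^2}{nI^*}\big(1+D-O(1/n)\big).
\end{equation}

\subsection{Lower Bound for the Term $D$}
We use two environments, as in \cite[Chapter 15]{LS} and \cite{MKY}. Put $\delta=\delta_n/50$ and $\bar\lambda=\frac12\log\Gamma$. In environment $0$, let $\lambda_1=\bar\lambda-\delta$ and $\lambda_i=\bar\lambda$ for $i\ne1$. For $h\neq1$, environment $h$ is the same except that $\lambda_h=\bar\lambda-2\delta$.

\begin{lemma}\label{lem:D}
For large $n$, one of these environments has $D\ge\delta/8$.
\end{lemma}
\begin{proof}
Suppose that $D<\delta/8$ in environment $0$. Let $T_1$ count the queries to source $1$. Since $1-e^{-2\delta}\ge\delta$, we get $\E_0(n-T_1)\le n/8$, and so $\Prob_0(T_1\ge n/2)\ge3/4$.

The point $\frac1n\E_0\sum_t(I_t,J_t)$ lies in the closure of the convex set $\{(I(Q),J(Q)):Q\in\Qc\}$. Its first coordinate exceeds $(1-\delta_n)I^*$, so its second is at most $\psi(\delta_n)$. Hence some $h\ne1$ satisfies
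\[
\E_0\sum_t\ind_{A_t=h}J_t\le\frac{n\psi(\delta_n)}{k-1}\le\frac2{\delta_n^2}.
\]
Given $\theta$, the past and $(A_t,Q_t)$, let $\Lambda_t$ be the likelihood ratio of $Y_t$ in environment $h$ against environment $0$. Let $\chi_t$ be its conditional variance under $\Prob_0$. If $A_t\ne h$, then $\Lambda_t=1$. Otherwise $\Lambda_t=\E[L_{0,-2\delta}(Z)\mid Y_t]$. By (A1), $L_{0,-2\delta}=1-2\delta\rho+O(\delta^2)$ in $L^2$. Therefore $\chi_t\le\ind_{A_t=h}\big(8\delta^2J_t+O(\delta^4)\big)$. By \eqref{eq:range}, $n\delta^4\to0$, so
\[
\E_0\sum_t\chi_t\le\frac{16}{2500}+o(1)\le\frac1{128}.
\]
The event $G=\{\sum_t\chi_t\le1/16\}$ thus has $\Prob_0(G)\ge7/8$.

Let $\Lambda$ be the product of the $\Lambda_t$ over those $t$ with $\sum_{s\le t}\chi_s\le1/16$. The $\chi_t$ are predictable, so the partial products of $\Lambda_t$ and of $\Lambda_t^2/(1+\chi_t)$ over these $t$ are martingales. Hence $\E_0\Lambda=1$ and $\E_0\Lambda^2\le e^{1/16}$, which gives $\E_0(1-\Lambda)_+\le\frac12(e^{1/16}-1)^{1/2}<0.13$. On $G$, $\Lambda$ is the full likelihood ratio. Therefore
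\[
\Prob_h(T_1\ge n/2)\ge\E_0\big[\Lambda;\,G,\ T_1\ge n/2\big]\ge\tfrac34-\tfrac18-0.13>\tfrac14 .
\]
In environment $h$ we have $\sigma_*^2/\sigma_1^2=e^{-2\delta}$, so there $D\ge\delta\,\E_hT_1/n\ge\delta/8$.
\end{proof}

\subsection{Combining The Results}
The environment given by Lemma \ref{lem:D} has $D\ge\delta_n/400$ and $\sigma_*^2=(1-o(1))\Gamma$. The largest risk over $\theta$ is at least the average risk, and $1/n=o(\delta_n)$. So \eqref{eq:vt} proves Theorem \ref{thm:lower}. Together with Theorem \ref{thm:upper}, this proves \eqref{eq:main}. \qed

\section{Phase Transitions}\label{sec:phase}
From now on $Z$ is standard Gaussian. We write $\phi$, $\Phi$ and $\bar\Phi=1-\Phi$ for the scalar density, distribution function and tail. We apply \eqref{eq:main} in two ways.
\begin{itemize}
\item[(F)] If a channel attains $I^*$ and has $J>0$, then $\psi$ is bounded below, and the rate is $\sqrt k\,n^{-3/2}$.
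\item[(S)] Suppose that $I^*$ is attained. Suppose also that, for some number $\zeta$, every channel has $J\lesssim\zeta(I^*-I)$ and some channel has $J\gtrsim\zeta(I^*-I)>0$. Mixing the latter with an optimal channel shows that $\psi(\delta)\asymp\zeta I^*\delta$ for small $\delta$. Therefore
\[
\Reg^*(n)\asymp\Gamma d^2(k/\zeta)^{1/3}(nI^*)^{-4/3}.
\]
\end{itemize}
The inequality in (S) is affine, so it passes to mixtures automatically. To check it we use the following estimate.

\begin{lemma}\label{lem:slab}
Let $|t|\le1$ and $g:\R^d\to[-2,2]$. Then $(\E g\rho)^2\lesssim d\,\E\big[|g|\,|Z_1-t|\big]$.
\end{lemma}
\begin{proof}
Write $\Delta$ for the last expectation. By Cauchy--Schwarz and $\E\rho^2=2d$, the region $|Z_1-t|>1$ contributes at most $\sqrt{4d\Delta}$ to $\E|g\rho|$. On the remaining region $|\rho|\le W:=3+|\sum_{j\ge2}(Z_j^2-1)|$. This variable is independent of $Z_1$, and $\E W^2\lesssim d$. For every $s>0$,
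\[
\E|g|W\le s\Delta+2\,\E\big(W-s|Z_1-t|\big)_+\le s\Delta+2\phi(0)\,\E W^2/s .
\]
Optimize over $s$.
\end{proof}

We also use P\'olya's inequality $(2\Phi(t)-1)^2\le1-e^{-2t^2/\pi}$ \cite{Po}, in the form
\begin{equation}\label{eq:polya}
\frac{\phi(t)^2}{\Phi(t)\bar\Phi(t)}\le\frac2\pi\,e^{-(1-2/\pi)t^2}.
\end{equation}
Finally, the \emph{radial bit} is the sign of $\rho-\operatorname{med}\rho$. It has $J=(\E|\rho-\operatorname{med}\rho|)^2\ge(\E|\rho|)^2/4\gtrsim d$, where the last step uses $\E\rho^4\lesssim d^2$.

\subsection{Communication Constraints}
\begin{theorem}\label{thm:bits}
Let $\Qc$ consist of the channels with at most $M$ symbols. For large $n$:
\begin{enumerate}
\item[(a)] If $M=2$, then $\Reg^*(n)\asymp\Gamma d^{5/3}k^{1/3}n^{-4/3}$ for every $d$.
\item[(b)] If $d=1$ and $M\ge3$, then $\Reg^*(n)$ is of order $\Gamma\sqrt k\,n^{-3/2}$, with constants depending only on $M$.
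\end{enumerate}
\end{theorem}
\begin{proof}
(a) Let $q(z)=\Prob(Y=1\mid z)$ and $p=\E q\in(0,1)$. Then
\[
I=\frac{|\E qZ|^2}{p(1-p)},\qquad J=\frac{(\E q\rho)^2}{p(1-p)} .
\]
Rotate so that $\E qZ=\alpha e_1$ with $\alpha\ge0$. Let $H=\ind_{z_1>t}$ have mean $p$. Then
\[
\Delta:=\phi(t)-\alpha=\E(H-q)(Z_1-t)=\E\big[|H-q|\,|Z_1-t|\big]\ge0 .
\]
Since $\alpha^2\le\phi(t)^2-\phi(t)\Delta$, inequality \eqref{eq:polya} gives
\[
\frac2\pi-I\ge\frac2\pi\big(1-e^{-(1-2/\pi)t^2}\big)+4\phi(t)\Delta .
\]
So $I^*=2/\pi$, attained by the sign of $z_1$. If $|t|>1$, then $I^*-I\gtrsim1$ while $J\le2d$. If $|t|\le1$, then $I^*-I\gtrsim t^2+\Delta$. In that case $\E H\rho=t\phi(t)$ and Lemma \ref{lem:slab} give $J\lesssim t^2+d\Delta$. Thus $J\lesssim d(I^*-I)$ always. The radial bit has $J\gtrsim d$, so (S) applies with $\zeta=d$.

(b) We have $1-I=\E(Z-a(Y))^2$. So $I^*$ is attained by a least-squares quantizer, which partitions the line into $M$ intervals. One of its $M-1\ge2$ thresholds is some $t\ne0$. The event $\{Z>t\}$ is determined by $Y$, and $\E[\rho;Z>t]=t\phi(t)\ne0$. Hence $J>0$, and (F) applies.
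\end{proof}

\subsection{Local Privacy}
Put $w=e^\eps-1$, $c=1/w$ and $\tau=w/(w+2)=\tanh(\eps/2)$. \emph{Randomized response} on a partition $C_1,\dots,C_M$ outputs $j$ with probability $(1+w\ind_{z\in C_j})/(M+w)$. For $d=1$ its information is
\begin{equation}\label{eq:rr}
I=\frac1{1+Mc}\sum_j\frac{\alpha_j^2}{p_j+c},\qquad p_j=\Prob(Z\in C_j),\quad\alpha_j=\E[Z;Z\in C_j].
\end{equation}
The partition at $0$, and the best partition at $\pm t$, give respectively
\[
I_2(\eps)=\frac2\pi\tau^2,\qquad I_3(\eps)=\frac2{1+3c}\,\max_{t>0}\frac{\phi(t)^2}{\bar\Phi(t)+c}.
\]

\begin{theorem}\label{thm:priv}
The equation $I_2(\eps)=I_3(\eps)$ has a unique solution $\eps_*>0$. It lies in $(\log7,\log8)$, and numerically $\eps_*\approx2.007$. Let $\Qc$ consist of the $\eps$-private channels. For large $n$:
\begin{enumerate}
\item[(a)] If $d=1$ and $\eps<\eps_*$, then $\Reg^*(n)\asymp\Gamma(\eps_*-\eps)^{1/3}\eps^{-8/3}k^{1/3}n^{-4/3}$.
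\item[(b)] If $d=1$ and $\eps\ge\eps_*$, then $\Reg^*(n)$ is of order $\Gamma\sqrt k\,n^{-3/2}$, with constants depending only on $\eps$.
\item[(c)] There is an absolute $c_0>0$ such that, if $d\ge3$ and $\eps\le c_0d$, then
\[
\Reg^*(n)\asymp\Gamma d^{5/3}k^{1/3}\big(n\min\{\eps,\eps^2\}\big)^{-4/3}.
\]
\end{enumerate}
\end{theorem}

For an $\eps$-private channel, let $\nu$ be the infimum of the measures $Q(\cdot\mid z)$. These measures are equivalent, so $\nu$ is the infimum of countably many of them. Hence $\nu\le Q(\cdot\mid z)\le e^\eps\nu$, that is,
\begin{equation}\label{eq:stair}
Q(dy\mid z)=\big(1+w\,q_y(z)\big)\nu(dy),\qquad0\le q_y\le1 .
\end{equation}
Part (i) of the next lemma is the theorem of Ghazi et al.\ \cite{GKK}, which they state for finitely supported inputs. Appendix \ref{app:bins} proves both parts for Gaussian input.

\begin{lemma}\label{lem:bins}
Let $d=1$. (i) For every $\eps$, $I^*$ is attained by randomized response on finitely many intervals of positive length. With at most two intervals, $I\le I_2$. (ii) There is an $\eps_*\in(\log7,\log8)$ at which $I^*=I_2=I_3$.
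\end{lemma}

\begin{proof}[Proof of Theorem \ref{thm:priv}]
Part (c) is proved in Appendix \ref{app:high}, so let $d=1$. The idea is to move a channel between privacy levels and to show that $I/\tau^2$ is convex along the way.

In \eqref{eq:stair}, put $s_y=2q_y-1$ and normalize $\nu$ to a probability measure $\bar\nu$. Since each $Q(\cdot\mid z)$ has mass one, $\bar\mu=\int s_y(z)\,\bar\nu(dy)$ does not depend on $z$. For $x\in(0,1)$ define
\[
Q_x(dy\mid z)=\frac{1+x\,s_y(z)}{1+x\bar\mu}\,\bar\nu(dy).
\]
This channel is private at level $2\operatorname{artanh}x$, and $Q_\tau=Q$. With $\mu_y=\E s_y$ and $\alpha_y=\E s_yZ$,
\[
\frac{I(Q_x)}{x^2}=H(x):=\int\frac{\alpha_y^2\,\bar\nu(dy)}{(1+x\mu_y)(1+x\bar\mu)},\qquad
\frac{J(Q_x)}{x^2}=\int\frac{(\E s_y\rho)^2\,\bar\nu(dy)}{(1+x\mu_y)(1+x\bar\mu)} .
\]
The integrand of $H$ is log-convex in $x$, so $H$ is convex on $[0,1)$. Put
\[
\Delta_y=\sqrt{2/\pi}-|\alpha_y|=\E\big[|Z|\,|s_y\mp\sgn Z|\big],\qquad \bar\Delta=\int\Delta_y\,\bar\nu(dy),
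\]
where the upper sign is taken when $\alpha_y\ge0$. Then $H(0)\le2/\pi-\sqrt{2/\pi}\,\bar\Delta$. Take $\eps_*$ from Lemma \ref{lem:bins}(ii) and put $\tau_*=\tanh(\eps_*/2)<7/9$. That lemma says $H(\tau_*)\le2/\pi$. For $\tau<\tau_*$, convexity now gives
\begin{equation}\label{eq:stab}
I(Q)\le\frac2\pi\tau^2-\sqrt{2/\pi}\;\tau^2\Big(1-\frac\tau{\tau_*}\Big)\bar\Delta .
\end{equation}
So $I^*=I_2$. Since $\E[\rho\sgn Z]=0$, Lemma \ref{lem:slab} gives $(\E s_y\rho)^2\lesssim\Delta_y$. The denominators above are $\asymp1$ on $[0,\tau_*]$. Therefore
\[
J(Q)\lesssim\tau^2\bar\Delta\lesssim\frac{I^*-I(Q)}{\tau_*-\tau}.
\]

Now take randomized response on the three intervals that attain $I_3(\eps_*)$. Its family $Q_x$ consists of randomized response on the same intervals. Its function $H$ is Lipschitz on $[0,\tau_*]$, with $H(\tau_*)=2/\pi$. So at level $\tau<\tau_*$ it has $I^*-I\lesssim\tau^2(\tau_*-\tau)$ and $J\gtrsim\tau^2$. Thus (S) applies with $\zeta=1/(\tau_*-\tau)$. Since $\tau\asymp\eps$ and $\tau_*-\tau\asymp\eps_*-\eps$, this proves (a).

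Every symmetric three-interval channel has $\bar\Delta>0$, because its middle output has $\alpha_y=0$. So \eqref{eq:stab} gives $I_3<I_2$ for $\eps<\eps_*$. For the critical partition, $H(0)<2/\pi=H(\tau_*)$, and convexity gives $H(\tau)>2/\pi$ for $\tau>\tau_*$. So $I_3>I_2$ for $\eps>\eps_*$, and $\eps_*$ is unique.

By Lemma \ref{lem:bins}, for each $\eps\ge\eps_*$ some optimal channel is therefore randomized response on at least three intervals. One threshold is nonzero, so some interval has $\E[\rho;Z\in C_j]\ne0$. Hence $J>0$, and (F) proves (b).
\end{proof}

\section{Discussion}\label{sec:disc}
\subsection{The Transition in Higher Dimension}
For every $d$, the fast rate returns once $M$ or $\eps$ is large enough. Indeed $2d-J\le\E(|Z|^2-|a(Y)|^2)^2$. By H\"older's inequality this tends to zero with $d-I=\E|Z-a(Y)|^2$. Fine partitions show that $I^*\to d$ as $M$ or $\eps$ grows, so eventually $\psi\ge d$. We have not located the transition for $d\ge2$, and we do not know whether there is only one.

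\subsection{Constants and Small Horizons}
The constants in \eqref{eq:main} are absolute, but the horizon from which it holds depends on the model, and we have not tried to make it small. The exact leading constant is open. So is the regime in which $k$ or $d$ grows with $n$.

\subsection{Further Distribution Families}
Our sources share a known symmetric shape and differ by one scale factor. With general covariance matrices, a mixture of sources can be better than any single source, so the benchmark itself changes. With skewed noise, location and scale are no longer orthogonal. It would be interesting to find the analogue of $\psi$ in both cases.

\appendix
\section{Proof of Algorithm}\label{app:alg}
\paragraph{The pilot.} Let $F$ be the distribution function of $Z_1$. For each coordinate $j$ and each $s\in\{0,1\}$, request $\lceil n^{0.44}\rceil$ noisy bits of the event $\{X_j\le s\}$. They estimate $p_{j,s}=F((s-\theta_j)/\sigma_i)$ with error $O(n^{-0.22})$ in every $L^p$. We have
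\[
1/\sigma_i=F^{-1}(p_{1,1})-F^{-1}(p_{1,0}),\qquad\theta_j=-\sigma_iF^{-1}(p_{j,0}).
\]
Since $f$ is positive and continuous, $F^{-1}$ is locally Lipschitz. So $(\theta,\lambda_i)$ is a Lipschitz function of $(p_{j,s})$ on the compact set of possible values. Apply a Lipschitz extension of this function to the estimates.

\begin{proof}[Proof of Lemma \ref{lem:query}]
The standardized sample is $u'+e^vZ$, where $u'=e^{-\tilde\lambda}u$. For any function $h$ of $(O,Y)$ we have $\E_{u',v}h=\E_{0,0}[h\,L_{u',v}(Z)]$. By (A1), this is a $C^3$ function of $(u',v)$ near zero. It and its derivatives are $O(\|h\|_2)$, where the norm is taken at $(0,0)$.

Put $\mathbf a=Oa(Y)$. By Jensen's inequality, all moments of $\mathbf a$ and $b$ at $(0,0)$ are $O(1)$, uniformly in $Q$. By the preceding remark the same holds at $(u',v)$. This gives the last claim of the lemma.

At $(0,0)$, the invariance of $f$ shows that $Y$ is independent of $O$, that $\E[\ell\mid O,Y]=\mathbf a$ and that $\E[\rho\mid O,Y]=b$. Averaging over $O$,
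\[
\E\,\mathbf a\ell^T=(I/d)\,\mathrm{Id},\qquad\E\,b\rho=J .
\]
The change $(O,Z)\mapsto(-O,-Z)$ shows that $\E_{u',v}\mathbf a$ and $\E_{u',v}\mathbf ab$ are odd in $u'$, while $\E_{u',v}b$ and $\E_{u',v}|\mathbf a|^2$ are even in $u'$. Taylor expansion gives, with bounded $K_0$ and $\kappa_0$,
\begin{align*}
\E_{u',v}\mathbf a&=(I/d)u'+vK_0u'+O\big(|u|(|u|^2+v^2)\big),&\E_{u',v}\mathbf ab&=O(|u|),\\
\E_{u',v}|\mathbf a|^2&=I+\kappa_0v+O(|u|^2+v^2),&\E_{u',v}b&=Jv+O\big(\sqrt J(|u|^2+v^2)\big).
\end{align*}
Substitute these into the definitions of $U$ and $V$, and use $e^{2\tilde\lambda}=\sigma_i^2e^{-2v}$ and $n^{-1/5}J^{-1/2}=O(n^{-1/30})$. This proves \eqref{eq:bias}, \eqref{eq:var}, \eqref{eq:cov} and the first part of \eqref{eq:V}.

By H\"older's inequality, $\E b^4\le(\E b^2)^{0.9}(\E|b|^{22})^{0.1}$ at $(0,0)$, so $\|b^2\|_2=O(J^{0.45})$. Hence
\[
\E_{u',v}b^2=J+O(J^{0.45}n^{-1/5})=J\big(1+O(n^{-1/60})\big),
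\]
which proves the second part of \eqref{eq:V}.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:block}]
We may take $p\ge4$. The bounds on $\hat\theta_{i,-1}$, on $\hat\theta_{i,0}$ and on $\hat\lambda_{i,r}$ for early $r$ follow from the accuracy of the pilot.

For $r\ge1$, the error $\hat\theta_{i,r}-\theta$ is a centered average plus a bias. The average is $O(m_r^{-1/2})$ in $L^p$ by Rosenthal's inequality. The bias is $O(n^{-1/5}|u_{i,r}|)$ by \eqref{eq:bias}.

Let $r$ be late and put $m=m_r$. Rosenthal's inequality bounds the $p$th moment of the centered average of the $V$'s by
\[
O\big((mJ)^{-p/2}+m^{1-p}J^{-p}\big).
\]
The ratio of the second term to the first is $(mJ)^{1-p/2}/J=O(n^{-0.42+1/3})=o(1)$. For $p=4$, the exact formula for the fourth moment of an average gives the bound $(3+o(1))(mJ)^{-2}$. The bias is $O(n^{-1/30}(|u_{i,r}|+|v_{i,r}|))$ by \eqref{eq:V}.

In both recursions the errors of earlier blocks enter with a coefficient $o(1)$, and $m_r=2m_{r-1}$. Induction on $r$ therefore gives the stated bounds with constants independent of $r$. It also shows that the bias of $\hat\lambda_{i,r}$ is $o((m_rJ)^{-1/2})$ in $L^4$. Since $3^{1/4}<2$, the last claim follows.
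\end{proof}

\section{Proof of Lemma \ref{lem:bins}}\label{app:bins}
\paragraph{Part (i).} For a finite list $\Cc=(y_1,\dots,y_M)$ of real numbers, put
\[
\Val(\Cc)=\frac{\E\max_j(2y_jZ-y_j^2)-c\sum_jy_j^2}{1+Mc}.
\]
Take an $\eps$-private channel with $I>0$, and replace its output by $a(Y)$. The new channel is still private, and its output satisfies $\E(Z-Y)^2=1-I$. Write it in the form \eqref{eq:stair}, and let $|\nu|$ be the mass of $\nu$. Then $p=\int q_y(z)\,\nu(dy)=(1-|\nu|)/w$ is positive and does not depend on $z$.

Let $y(\cdot)$ be the nondecreasing function on $(0,|\nu|)$ that carries Lebesgue measure to $\nu$. For fixed $z$, the function $s\mapsto(z-y(s))^2$ first decreases and then increases. So among weights with values in $[0,1]$ and total mass $p$, its integral is minimized by the indicator of an interval of length $p$. For almost every $s\in(0,p)$, that interval contains exactly one of the points $s,s+p,s+2p,\dots$ below $|\nu|$. Let $\Cc(s)$ list the values of $y(\cdot)$ at these points, and let $M(s)$ be its length. Then
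\[
1-I\ge\int_0^p\Big(\sum_{y\in\Cc(s)}(1+y^2)+w\,\E\min_{y\in\Cc(s)}(Z-y)^2\Big)ds=\int_0^p\big(M(s)+w\big)\big(1-\Val(\Cc(s))\big)\,ds .
\]
Since $\int_0^p(M(s)+w)\,ds=|\nu|+wp=1$, we obtain $I\le\sup\Val$.

We have $\Val(\Cc)\le(1-c\sum_jy_j^2)/(1+Mc)$, so the positive supremum is attained. A maximizer has distinct entries, since deleting a repeated entry increases $\Val$. Let $C_j$ be its nearest-neighbor cells. They are intervals whose thresholds are the midpoints of consecutive entries. The numerator of $\Val$ equals $\sum_j\big(2y_j\alpha_j-y_j^2(p_j+c)\big)$, so maximality forces
\begin{equation}\label{eq:centroid}
y_j=\alpha_j/(p_j+c).
\end{equation}
Hence $\max\Val$ is the information \eqref{eq:rr} of randomized response on these intervals. With two intervals and threshold $t$, that information is $4\tau^2\phi(t)^2/\big(1-\tau^2(2\Phi(t)-1)^2\big)$. By \eqref{eq:polya} it is at most $I_2$.

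\paragraph{Part (ii).} Let $6\le w\le7$, so that $1/7\le c\le1/6$. We first show that a maximizer with $M\ge3$ has three symmetric intervals.

Since $\E(Z-0.85)_+<0.111<0.85c$, every set $C$ satisfies
\begin{equation}\label{eq:85}
|\E[Z;Z\in C]|\le0.85\,\big(\Prob(Z\in C)+c\big).
\end{equation}
So $|y_j|\le0.85$ for all $j$. Suppose that all thresholds lie in $[-T,T]$. A bounded cell then has $|\alpha_j|\le\phi(0)-\phi(T)$ and $p_j\ge|\alpha_j|/T$. By \eqref{eq:centroid},
\[
|y_j|\le\eta(T):=\Big(\frac1T+\frac1{7(\phi(0)-\phi(T))}\Big)^{-1}.
\]
Every threshold borders a bounded cell, so $T$ can be replaced by $(0.85+\eta(T))/2$. Starting from $T=0.85$, we find $\eta(0.85)<0.43$, $\eta(0.64)<0.29$ and $\eta(0.57)<0.25$. Thus bounded cells have $|y_j|<0.25$, and all thresholds lie in $[-0.55,0.55]$. We use $0.342<\phi(0.55)<0.343$ below.

\emph{The case $M\ge4$ is impossible.} The two unbounded cells contribute at most $(1+3c)I_3$ to the sum in \eqref{eq:rr}. The bounded cells contribute at most $0.25\,\E[|Z|;|Z|\le0.55]<0.03$. Hence $(1+4c)I^*\le(1+3c)I^*+0.03$. This contradicts $cI^*\ge I_2/7>0.05$.

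\emph{If $M=3$, the partition is symmetric.} Let the thresholds be $-s<t$, and put $B(t)=\phi(t)/(\bar\Phi(t)+c)$. The midpoint conditions read
\[
2t=B(t)+y_2,\qquad2s=B(s)-y_2,\qquad y_2=\frac{\phi(s)-\phi(t)}{p_2+c}.
\]
On $[-0.55,0.55]$ we have $B\ge0.342/(1+c)>0.25$, so $s,t>0$. On $[0,0.55]$ we have $B\ge0.342/(\frac12+c)>0.51$, and $B\le0.85$ by \eqref{eq:85}. So $|B'(x)|=B(x)|B(x)-x|<0.73$ there. Adding the first two equations gives $s+t>0.51$, and hence $p_2+c>0.51\cdot0.342+1/7>0.317$. Also $|\phi'|<0.189$ on $[0,0.55]$, so $|y_2|\le0.6|t-s|$. Subtracting the two equations now gives $2|t-s|\le(0.73+1.2)|t-s|$. Therefore $s=t$.

We have shown that $I^*=\max\{I_2,I_3\}$ for $6\le w\le7$. It remains to compare the two at the endpoints. For $w=7$, the choice $t=0.4$ gives $I_3>0.389>0.386>I_2$. For $w=6$, the maximizer in $I_3$ is the zero of the decreasing function $B(t)-2t$, and there $I_3=\frac83t\phi(t)$. Since $B(0.357)<0.711<2\cdot0.357$, this zero is below $0.357$. So $I_3<0.357<0.358<I_2$. By continuity, $I_2=I_3$ for some $w\in(6,7)$. \qed

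\section{Proof of Theorem \ref{thm:priv}(c)}\label{app:high}
We verify (S) with $\zeta=d$ and $I^*\asymp\min\{\eps,\eps^2\}$. Throughout, $c_0\le1/50$ is a small absolute constant.

Put $R=|Z|$ and $\bar R=\E R$, so that $d-1\le\bar R^2\le d$. The variable $\xi=Z_1/R$ is independent of $R$. Its density is $g(x)=c_d(1-x^2)^{(d-3)/2}$ with $c_d\asymp\sqrt d$. Its tail $P(x)=\Prob(\xi>x)$ is at most $e^{-dx^2/2}$ for $x\ge0$. Direct integration gives
\begin{equation}\label{eq:cap}
\E[\xi;\xi>x]=(1-x^2)g(x)/(d-1).
\end{equation}

\paragraph{Step 1: the cap channel.} Let $\gamma\in(0,1)$ solve $w\,\E(\xi-\gamma)_+=\gamma$. Equivalently,
\begin{equation}\label{eq:gamma}
\gamma=\max_x\frac{w\,\E[\xi;\xi>x]}{1+wP(x)},
\end{equation}
with the maximum attained at $x=\gamma$. The \emph{cap channel} \cite{BDFKR} outputs a unit vector $y$ with density proportional to $1+w\ind\{\langle y,z\rangle>\gamma|z|\}$. It is $\eps$-private and has $I=A^2$, where $A=\gamma\bar R$.

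We claim that $d\gamma^2\asymp\min\{\eps,\eps^2\}$. The defining equation gives $\gamma\le w/\sqrt d$, and with the tail bound it gives $d\gamma^2e^{d\gamma^2/2}\le w$. These prove the upper bound. Taking $x=0$ in \eqref{eq:gamma} gives $\gamma\gtrsim\min\{1,w\}/\sqrt d$. For $\eps\ge1$, take $x=\frac14\sqrt{\eps/d}$ instead. Then $P(x)\ge xg(2x)\gtrsim e^{-\eps/4}$, so $wP(x)\gtrsim1$ and $\gamma\gtrsim x$. This proves the claim.

We also have
\begin{equation}\label{eq:hazard}
wg(x)\lesssim d\gamma\,\big(1+wP(x)\big)\qquad\text{for all }|x|<1 .
\end{equation}
For $x^2\le1/2$ this follows from \eqref{eq:cap} and \eqref{eq:gamma}. For $x^2>1/2$ we have $wg(x)\lesssim w\sqrt d\,2^{-d/2}\lesssim\min\{1,w\}\sqrt d\lesssim d\gamma$.

\paragraph{Step 2: dependence on the radius costs information on the direction.} Take any channel \eqref{eq:stair} and fix an output $y$. The posterior of $Z$ has density proportional to $\omega=1+wq_y$ with respect to the prior. Rotate so that $a(y)=|a(y)|e_1$, and put
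\[
F=\E[\omega\mid R],\qquad\mu=\frac{\E[FR]}{\bar R\,\E F},\qquad\Delta=A\mu-|a(y)|=\frac{\E[\omega R(\gamma-\xi)]}{\E F}.
\]
Given $R$, let $x$ solve $1+wP(x)=F$. Among weights with conditional mean $F$, the weight $1+w\ind_{\xi>x}$ minimizes $\E[\omega(\gamma-\xi)\mid R]$. The minimum is $K(F):=\gamma F-w\,\E[\xi;\xi>x]$. We have $K'(F)=\gamma-x$, and by \eqref{eq:hazard},
\[
K''(F)=\frac1{wg(x)}\gtrsim\frac1{d\gamma F}.
\]
Both $K$ and $K'$ vanish at $F_0=1+wP(\gamma)$. Integrating twice gives $\Psi(F)\lesssim d\gamma K(F)$, where $\Psi(F)=F\log(F/F_0)-F+F_0\ge0$. Since $d\gamma/\bar R\asymp A$,
\begin{equation}\label{eq:ent}
\mathcal E:=\E[R\,\Psi(F)]/\bar R\lesssim A\Delta\,\E F .
\end{equation}
In particular $\Delta\ge0$.

\paragraph{Step 3: radial moments.} Let $h$ be either $R-\bar R$ or $\rho/\sqrt d$. We show that $(\E Fh)^2\lesssim\mathcal E\,\E F$.

Let $\Omega=\{R<\bar R/2\}$. Gaussian concentration gives $\Prob(\Omega)\le e^{-d/12}$. Let $\tilde F$ equal $F_0$ on $\Omega$ and $F$ elsewhere, so that $\E Fh=\E\tilde Fh+\E[(F-F_0)h;\Omega]$. All values of $F$ and $\tilde F$ lie in $[1,e^\eps]$. Hence $\E\tilde F\le2\E F$ and $\Psi(F)\ge e^{-\eps}(F-F_0)^2/2$.

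On $\Omega$ we have $h^2\le d$, and $\E(\bar R/R)^2\le d/(d-2)\le3$. Two applications of Cauchy--Schwarz give
\[
\big(\E[(F-F_0)h;\Omega]\big)^2\le2e^\eps\,\mathcal E\;\E[h^2\bar R/R;\Omega]\lesssim d\,e^{\eps-d/24}\,\mathcal E\lesssim\mathcal E\,\E F .
\]

Let $\chi$ be the relative entropy of the density $\tilde F/\E\tilde F$. Then $\chi\le\eps$ and $\chi\,\E\tilde F\le\E\Psi(\tilde F)\le2\mathcal E$. Both choices of $h$ satisfy $\log\E e^{th}\lesssim t^2$ for $|t|\le\sqrt d/4$. The entropy inequality $t\,\E[\tilde Fh]/\E\tilde F\le\chi+\log\E e^{th}$, used at $t=\pm\sqrt\chi$, gives
\[
(\E\tilde Fh)^2\lesssim\chi(\E\tilde F)^2\lesssim\mathcal E\,\E F .
\]

\paragraph{Step 4: the trade-off.} Step 3 and \eqref{eq:ent} give
\[
\bar R^2(\mu-1)^2+b(y)^2/d\lesssim A\Delta .
\]
Since $\Delta\le A\mu$, we get $(\mu-1)^2\lesssim\gamma^2\mu$. We also get $A^2(\mu-1)^2\lesssim\gamma^2A\Delta$. Now $\gamma^2\lesssim c_0$, so for small $c_0$ we have $\mu\ge1/2$ and $A^2(\mu-1)^2\le A\Delta/4$. Therefore
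\[
|a(y)|^2\le A^2\mu^2-A\mu\Delta\le A^2(2\mu-1)-A\Delta/4 .
\]
Average over the output $y$. The average of $\mu$ is $1$, so $I\le A^2-A\,\E\Delta/4$, while $J\lesssim dA\,\E\Delta$. Thus $I^*=A^2$, and every channel has $J\lesssim d(I^*-I)$.

\paragraph{Step 5: a channel that attains the trade-off.} If $w\le1$, randomized response on the radial bit has $J\gtrsim d\eps^2\gtrsim dI^*$.

Let $w>1$, and let $\gamma'$ be the value of $\gamma$ that corresponds to $w/2$. Output a unit vector $y$ and a sign $s$, with joint density proportional to
\[
1+w\,\ind\{\langle y,z\rangle>\gamma'|z|\text{ and }s\text{ is the radial bit of }z\}.
\]
The normalizing constant does not depend on $z$, so this channel is $\eps$-private. The component $y$ alone is the cap channel for $w/2$, so $I\ge\gamma'^2\bar R^2$. The component $s$ alone is randomized response on the radial bit, with odds $1+wP(\gamma')$.

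By \eqref{eq:cap}, $xP(x)\le g(x)/(d-1)$. Integrating gives $\E(\xi-x)_+\le P(x)/((d-1)x)$ for $x>0$. This has two consequences. First, $\frac w2P(\gamma')\ge(d-1)\gamma'^2\gtrsim1$, so $J\gtrsim d$. Second, $\log w=\log\gamma-\log\E(\xi-\gamma)_+$ has derivative at least $(d-1)\gamma$ in $\gamma$. Hence $\gamma^2-\gamma'^2\le2\log2/(d-1)$, and $I^*-I\lesssim1$.

In both cases $J>0$ and $J\gtrsim d(I^*-I)$. So (S) applies with $\zeta=d$. \qed

\end{document}
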